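# The oracle complexity of semismooth and proximal Newton methods for nonsmooth nonconvex composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dimension-free worst-case complexity of the two main families of second-order methods for minimizing $f+\varphi$, where $\varphi$ is convex and $f$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian. The goal is a point whose natural residual with parameter $\lambda$ is at most $\lambda\varepsilon$. Let $\Delta$ be the initial objective gap and $\mu=\min\{L,\max\{1/\lambda,\sqrt{\rho\varepsilon}\}\}$. Methods that use derivatives of $f$, the proximity operator and its generalized derivatives, such as semismooth Newton methods, have complexity $\Theta(\Delta\sqrt{L\mu}\,\varepsilon^{-2})$. Methods that also solve convex subproblems have complexity $\Theta(\Delta\mu\,\varepsilon^{-2})$. For large $\lambda$ the two orders are $\varepsilon^{-7/4}$ and $\varepsilon^{-3/2}$. The second is attained by a proximal Newton method that needs no Lipschitz constant and whose output may lie slightly outside the domain of $\varphi$. We prove that this feature is necessary: a feasible output costs $\Omega(\varepsilon^{-7/4})$ calls up to a logarithm, even with arbitrary strictly convex subproblems. All lower bounds hold for randomized algorithms.

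## 1 Introduction

This paper concerns composite problems of the form
$$\min_{x\in\mathbb R^n}\ \psi(x):=f(x)+\varphi(x),\tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ is twice continuously differentiable and possibly nonconvex, and $\varphi:\mathbb R^n\to(-\infty,\infty]$ is proper, convex and lower semicontinuous (lsc). For $\lambda>0$, stationarity can be expressed through the *natural residual* or through Robinson's *normal map* [3],
$$F^\lambda_{\rm nat}(x):=x-\mathrm{prox}_{\lambda\varphi}(x-\lambda\nabla f(x)),\qquad F^\lambda_{\rm nor}(z):=\nabla f(\mathrm{prox}_{\lambda\varphi}(z))+\lambda^{-1}(z-\mathrm{prox}_{\lambda\varphi}(z)).$$

Semismooth Newton methods [4] linearize one of these maps by means of a generalized derivative of the proximity operator. They have been globalized with the forward-backward envelope [5] and with trust regions [2]. Zeng, Ouyang and Milzarek [1] recently gave a linesearch globalization that estimates the Lipschitz constant $L$ of $\nabla f$ adaptively and leaves $\lambda$ free. They prove global and local superlinear convergence, and their experiments favor values of $\lambda$ well above $1/L$.

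Proximal Newton methods [6, 7, 8] form the other main family. Each of their steps minimizes the sum of $\varphi$ and a convex quadratic model of $f$.

For $\varphi=0$ the global benefit of second derivatives is understood. If $\nabla^2f$ is Lipschitz, cubic regularization reaches $\|\nabla f\|\le\varepsilon$ in $O(\varepsilon^{-3/2})$ steps [9], and this is optimal [10]. Gradient methods achieve $O(\varepsilon^{-7/4})$ [11], with matching lower bounds due to Zhou [12] and, for randomized methods, Zhang et al. [13].

Less is known when $\varphi\neq0$. Cartis, Gould and Toint [14] retain $O(\varepsilon^{-3/2})$ evaluations over convex sets, but their subproblems are nonconvex. Computing steps of this kind can be CLS-hard [15]. Tractable methods with improved rates exist for explicitly described constraints and adapted stationarity notions [17, 18, 19]. In the other direction, [16] proves an $\Omega(\varepsilon^{-2})$ barrier for deterministic methods on constrained problems, despite higher-order smoothness.

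### 1.1 Motivation and Contribution

The results of [1] raise two questions. First, $L$ can be removed from the algorithm, but can it be removed from the complexity? Second, can a large $\lambda$ give a semismooth or proximal Newton method the global rate of cubic regularization?

We answer both for the scaled residual $\chi_\lambda:=\|F^\lambda_{\rm nat}\|/\lambda$. Table 1 lists the main cases.

| Goal | Local calls (semismooth Newton) | With convex subproblems (proximal Newton) |
|---|---|---|
| $\lVert F^\lambda_{\rm nor}\rVert\le\varepsilon$ | $\Theta(\Delta L\,\varepsilon^{-2})$ | $\Theta(\Delta L\,\varepsilon^{-2})$ |
| $\chi_1\le\varepsilon$, the stopping test of [1] | $\Theta(\Delta L^{1/2}\varepsilon^{-2})$ | $\Theta(\Delta\,\varepsilon^{-2})$ |
| $\chi_\lambda\le\varepsilon$ with $\lambda\ge(\rho\varepsilon)^{-1/2}$ | $\Theta(\Delta L^{1/2}\rho^{1/4}\varepsilon^{-7/4})$ | $\Theta(\Delta\rho^{1/2}\varepsilon^{-3/2})$ |
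| The same, at a feasible point | $\Omega(\varepsilon^{-7/4})$ | $\Omega(\varepsilon^{-7/4}/\log(1/\varepsilon))$ |

*Table 1. Oracle complexity for $L\ge1$, $\rho>0$ and small $\varepsilon$. In the last row, $\lambda$ is at most polynomial in $1/\varepsilon$.*

Our contributions are as follows.

- We give a proximal Newton method with strongly convex, inexactly solved subproblems that attains the rate of cubic regularization for large $\lambda$ and every convex $\varphi$ (Theorem 3.3). Its iteration bound involves neither $L$ nor $n$.
- We determine the complexity of both families up to absolute constants, for all $\lambda$, $L$ and $\rho$ (Theorem 3.7). In particular, no globalization of a black-box semismooth Newton method achieves $O(\varepsilon^{-3/2})$. To our knowledge, this is the first worst-case separation of the two families on problem (1).
- We show that convex subproblems cannot deliver the rate $\varepsilon^{-3/2}$ at feasible points (Theorem 3.10). This applies in particular to the criticality measure of [14].

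The lower bounds use high dimensions and a regularizer known only through an oracle. They do not restrict methods tailored to one fixed $\varphi$, such as the $\ell_1$-norm.

### 1.2 Notation

Vector norms are Euclidean, and norms of derivatives are operator norms. We write $\|d\|_P^2=\langle d,Pd\rangle$, and $\mathbb B_r$ is the closed ball of radius $r$ about the origin. For a convex set $C$, the symbols $\iota_C$, $\sigma_C$, $N_C$ and $\Pi_C$ denote its indicator function, support function, normal cone and projection. The letters $c,c'$ denote positive absolute constants whose values may change.

### 1.3 Organization

Section 2 introduces the oracle model and the algorithm. Section 3 proves the upper and lower bounds, and Section 4 concludes. One probabilistic lemma is proved in Appendix A.

## 2 Algorithm Framework

### 2.1 First-order Optimality and Preliminaries

If $\varphi=0$, then $\chi_\lambda=\|\nabla f\|$ for every $\lambda$. In general, $\chi_\lambda(x)$ measures the distance of $(x,-\nabla f(x))$ from the graph of $\partial\varphi$.

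**Lemma 2.1.** *Let $x\in\mathbb R^n$ and $\lambda>0$.*

*(i) If $\chi_\lambda(x)\le\varepsilon$, there are $p$ and $\xi\in\partial\varphi(p)$ with $\|x-p\|\le\lambda\varepsilon$ and $\|\nabla f(x)+\xi\|\le\varepsilon$.*

*(ii) For every $p$ and $\xi\in\partial\varphi(p)$, we have $\chi_\lambda(x)\le\|x-p\|/\lambda+\|\nabla f(x)+\xi\|$.*

*Proof.* For (i), take $p=\mathrm{prox}_{\lambda\varphi}(x-\lambda\nabla f(x))$ and $\xi=(x-p)/\lambda-\nabla f(x)$.

For (ii), note that $p=\mathrm{prox}_{\lambda\varphi}(p+\lambda\xi)$. Since $I-\mathrm{prox}_{\lambda\varphi}$ is nonexpansive, $\|x-\mathrm{prox}_{\lambda\varphi}(x+\lambda\xi)\|\le\|x-p\|$. Replacing $\xi$ by $-\nabla f(x)$ moves the proximal point by at most $\lambda\|\nabla f(x)+\xi\|$. ∎

In particular, $\chi_{\lambda'}(\mathrm{prox}_{\lambda\varphi}(z))\le\|F^\lambda_{\rm nor}(z)\|$ for all $\lamb{}da,\lambda'>0$.

A larger $\lambda$ gives a weaker certificate, but the order $\lambda\sim\varepsilon^{-1/2}$ is still informative. Suppose that $f$ is convex with $L$-Lipschitz gradient and that $x^*$ solves (1). The subgradient inequalities and the descent lemma show that the point $p$ in (i) satisfies
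$$\psi(p)-\psi(x^*)\le\varepsilon\|p-x^*\|+\tfrac L2\lambda^2\varepsilon^2 .$$
For $\lambda\sim\varepsilon^{-1/2}$ this has the same order as the bound given by a subgradient of norm $\varepsilon$.

### 2.2 Oracle Model

An algorithm may be randomized and may perform unlimited computation. It learns about $(f,\varphi)$ through two kinds of calls.

- A **local call** submits $(z,t)$ with $t>0$ and receives the germs of $f$, $\varphi$ and $\mathrm{prox}_{t\varphi}$ at $z$. Two problems give the same answer if these maps agree near $z$.
- A **subproblem call** submits a strictly convex $h:\mathbb R^n\to\mathbb R$ and receives the minimizer of $h+\varphi$, if there is one.

A local call reveals all derivatives of $f$ and all generalized derivatives of the proximity operator at $z$. The methods of [1, 2, 5] therefore use local calls only, and their linear algebra is free. Proximal Newton methods also use subproblem calls. We assume that algorithms are measurable and stop when their budget is exhausted or the answers are inconsistent.

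Let $\mathcal P(L,\rho,\Delta)$ consist of all problems (1), in all dimensions, such that $\nabla f$ is $L$-Lipschitz, $\nabla^2f$ is $\rho$-Lipschitz and $\psi(0)-\inf\psi\le\Delta$. Consider algorithms that return $x$ with $\chi_\lambda(x)\le\varepsilon$, with probability at least $1/2$, on every problem in this class. The least budget of calls that suffices is denoted by

- $\mathcal N_{\rm loc}$ if only local calls are allowed;
- $\mathcal N_{\rm cvx}$ if both kinds are allowed;
- $\mathcal N_{\rm feas}$ if both kinds are allowed and $x\in\mathrm{dom}\,\varphi$ is required.

### 2.3 Proximal Newton Step

Fix $x\in\mathrm{dom}\,\varphi$ and $\mu>0$, and let $B=\nabla^2f(x)$. We choose
$$S\in\{B/\mu,\ \mathrm{sign}(B)\},\qquad P:=\mu I+BS,\tag{2}$$
so that $P=\mu I+B^2/\mu$ or $P=\mu I+|B|$. The first choice needs no eigenvalue computation. The use of $|B|$ goes back to Greenstadt [23]; see also [24]. The subproblem is to minimize the strongly convex model
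$$q(p):=\langle\nabla f(x),p-x\rangle+\tfrac12\|p-x\|_P^2+\varphi(p)-\varphi(x).$$
We accept any $p$ for which
$$\|v\|^2\le-\mu\,q(p)\quad\text{for some }v\in\partial q(p).\tag{3}$$
The exact minimizer satisfies (3). One can also apply the method of [1] to $q$ and let $v$ be the normal map of $q$. If $x$ is not stationary, (3) then holds after finitely many inner steps, because $v\to0$ and $q(p)\to\min q<0$.

The key observation is that descent and stationarity should be tested at different points. With $d=p-x$, we descend along $d$ but test stationarity at $x+Sd$. There the gradient of $f$ is close to $\nabla f(x)+BSd$, which absorbs the error made by convexifying $B$.

**Lemma 2.2.** *Let (3) hold and set $\tau:=\sqrt{-q(p)/\mu}$. Then:*

*(i) $P\succeq B+\frac34\mu I$.*

*(ii) $\|d\|\le3\tau$ and $\|Sd\|\le3\tau$.*

*(iii) There is $\xi\in\partial\varphi(p)$ with $\|\nabla f(x)+BSd+\xi\|\le4\mu\tau$.*

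*Proof.* Diagonalizing $B$ gives (i), as well as $P\succeq\mu I$ and $P\succeq\mu S^2$. Since $\|v\|\le\mu\tau$, strong convexity yields
$$0=q(x)\ge q(p)-\langle v,d\rangle+\tfrac12\|d\|_P^2\ge-\mu\tau^2-\sqrt\mu\,\tau\|d\|_P+\tfrac12\|d\|_P^2 .$$
Hence $\|d\|_P\le(1+\sqrt3)\sqrt\mu\,\tau$, which proves (ii). Finally, $\xi:=v-\nabla f(x)-Pd$ lies in $\partial\varphi(p)$, and $\nabla f(x)+BSd+\xi=v-\mu d$. ∎

### 2.4 Globalization

The step is damped, and $\mu$ is doubled whenever the decrease is too small.

**Algorithm 1: A Two-Point Proximal Newton Method**

Choose $x_0\in\mathrm{dom}\,\varphi$, $\lambda,\varepsilon>0$ and $\mu_0\ge1/\lambda$. For $k=0,1,\dots$:

1. Form (2) with $(x,\mu)=(x_k,\mu_k)$, find $p_k$ satisfying (3), and define $S_k,d_k,\tau_k$ accordingly.
2. If $\hat x_k:=x_k+S_kd_k$ satisfies $\chi_\lambda(\hat x_k)\le\varepsilon$, return $\hat x_k$.
3. Set $r_k=\varepsilon/(11\mu_k)$ and $\alpha_k=\min\{1,r_k/\tau_k\}$.
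4. If $\psi(x_k+\alpha_kd_k)\le\psi(x_k)-\mu_kr_k^2$, choose any $x_{k+1}$ with $\psi(x_{k+1})\le\psi(x_k+\alpha_kd_k)$ and set $\mu_{k+1}=\mu_k$. Otherwise set $x_{k+1}=x_k$ and $\mu_{k+1}=2\mu_k$.

If $\tau_k=0$, the method returns in step 2, so step 3 is well defined. For $\varphi=0$ and $S=B/\mu$, an iteration solves a single positive definite linear system, with matrix $B^2+\mu^2I$.

## 3 Complexity Analysis

### 3.1 Upper Bound

**Assumption 3.1.** We use the following conditions.

(A.1) There are $H\ge0$ and $\nu\in[0,1]$ with $\|\nabla^2f(x)-\nabla^2f(y)\|\le H\|x-y\|^\nu$ for all $x\neq y$.

(A.2) $\psi(x_0)-\inf\psi\le\Delta<\infty$.

Algorithm 1 does not use $H$, $\nu$ or $\Delta$, and $\nabla f$ need not be globally Lipschitz.

**Lemma 3.2.** *Let (A.1) hold and suppose that $\mu_k\ge3(H\varepsilon^\nu)^{1/(1+\nu)}$. Then iteration $k$ either returns or passes the test in step 4.*

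*Proof.* We drop the index $k$. Since $3r\le\varepsilon/\mu$, the hypothesis gives $H(3r)^\nu\le\mu/3$.

Suppose that $\tau\le r$. Then $\|Sd\|\le3r$, so $\|\nabla f(\hat x)-\nabla f(x)-BSd\|\le\mu r$. Also $\|\hat x-p\|\le6r$. Lemmas 2.1(ii) and 2.2(iii), together with $\mu\ge1/\lambda$, give
$$\chi_\lambda(\hat x)\le6\mu r+4\mu r+\mu r=\varepsilon .$$

Suppose that $\tau>r$. Then $\|\alpha d\|\le3r$. Taylor's formula, Lemma 2.2(i) and convexity of $q$ yield
$$\psi(x+\alpha d)-\psi(x)\le q(x+\alpha d)\le\alpha q(p)=-\mu r\tau\le-\mu r^2.\qquad∎$$

**Theorem 3.3.** *Let (A.1)–(A.2) hold and set $\bar\mu:=\max\{\mu_0,\,6(H\varepsilon^\nu)^{1/(1+\nu)}\}$. Algorithm 1 returns a point with $\chi_\lambda\le\varepsilon$ after at most*
$$1+\log_2(\bar\mu/\mu_0)+121\,\Delta\bar\mu\,\varepsilon^{-2}$$
*iterations.*

*Proof.* By Lemma 3.2, $\mu_k\le\bar\mu$ for all $k$, so there are at most $\log_2(\bar\mu/\mu_0)$ doublings. Every other iteration that does not return decreases $\psi$ by at least $\varepsilon^2/(121\bar\mu)$. ∎

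### 3.2 Lower Bounds and Optimality

Our hard problems are chains hidden by a random rotation, with terms that vanish near the origin, as in Carmon et al. [10]. Alternating the links between two functions follows Woodworth and Srebro [21]. Separating nonconvex terms by long quadratic blocks follows Zhou [12].

The new difficulty is that Lemma 2.1(i) evaluates $\nabla f$ and $\partial\varphi$ at different points, which can be far apart. We therefore design the chain so that the obstruction to stationarity survives any stretching of a block.

**The chain.** Fix integers $K,T\ge1$ and a number $\eta>0$, and let $N=3KT$. Split $\{1,\dots,N\}$ into consecutive blocks $I_1,\dots,I_T$. Split each block into a *head*, a *middle* and a *tail*, in this order, of $K$ indices each. Write $i\sim i+1$ if $i$ and $i+1$ lie in the same block.

The variable is $w=(x,y)\in\mathbb R^n\times\mathbb R^n$. Let $u_1,\dots,u_N\in\mathbb R^n$ be a uniformly random orthonormal system. Set $x^i=\langle u_i,x\rangle$, $y^i=\langle u_i,y\rangle$ and
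$$a_j=K^{-1/2}\sum_{i\in\text{head of }I_j}x^i,\qquad b_j=K^{-1/2}\sum_{i\in\text{tail of }I_j}x^i,\qquad a_{T+1}=0 .$$
Fix a smooth $\theta:\mathbb R\to[0,1]$ with $|\theta'|\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $(-3,3)$. For $R\ge\sqrt T$, define
$$\gamma(b,a):=2|b|\,\big(1-\theta(b/18)\big)-a\,\big(1-\theta(a)\theta(b/6)\big),$$
$$G(w):=-a_1+\sum_{j=1}^T\gamma(b_j,a_{j+1}),\qquad \widehat G(w):=\theta\Big(\frac{\|w\|^2}{16R^2}\Big)G(w).$$
The function $\gamma$ is smooth and vanishes when $|b|\le6$ and $|a|\le1$. Moreover, $\widehat G=G$ on $\mathbb B_{4R}$ and $\widehat G=0$ outside $\mathbb B_{7R}$.

**Lemma 3.4.** *There is an absolute constant $\kappa\ge7$ with the following properties.*

*(i) The function $\gamma$ is $\kappa$-Lipschitz and $\|\nabla G\|\le\kappa\sqrt T$. Every partial sum of $G$ has Hessian norm at most $\kappa$, and $\|\nabla^2\widehat G\|,\|\nabla^3\widehat G\|\le\kappa$.*

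*(ii) Both $G(w)$ and $\langle\nabla G(w),w\rangle$ are at least $\sum_{j=1}^T(2|b_j|-a_j)-\kappa T$.*

*(iii) Suppose that $|b_T(w)|\le18$, and let $j$ be the first index with $|b_j(w)|\le18$. If the direction $d$ raises $a_j$ and $b_j$ by one and fixes all other $a_l,b_l$, then $\langle\nabla G(w),d\rangle\le-1/2$.*

*Proof.* The derivatives of $\gamma$ of orders one to three are bounded, and the terms of $G$ depend on disjoint sets of orthonormal coordinates. This gives the bounds on $G$. The $i$th derivative of the cutoff is $O(R^{-i})$, while $|G|=O(R^2)$ and $\|\nabla G\|=O(R)$ on its support. The product rule completes (i).

Both $\gamma$ and $b\,\partial_b\gamma+a\,\partial_a\gamma$ differ from $2|b|-a$ by a bounded function, which gives (ii).

For (iii), the partial derivative of $G$ in $a_j$ equals $-1$, because $j=1$ or $|b_{j-1}|>18$. The partial derivative in $b_j$ is $a_{j+1}\theta(a_{j+1})\theta'(b_j/6)/6\le1/2$. ∎

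**Two instances.** Let $\zeta=K^{-3/2}$ and
$$Q(w):=\tfrac{K^2}2\|x-y\|^2,\qquad C:=\{w\in\mathbb B_R:\ |y^i-x^{i+1}|\le\zeta\ \text{ whenever } i\sim i+1\}.$$
We split $\psi=Q+G+\iota_C$ in two ways:
$$\text{(I)}\quad f=Q+\widehat G,\quad\varphi=\iota_C;\qquad\qquad\text{(II)}\quad f=Q-\kappa\|w\|^2,\quad\varphi=\kappa\|w\|^2+G+\iota_C .$$
In both cases $\varphi$ is convex. Instance (II) is used only when $\eta\le1/(40\kappa)$. We call $w$ *$\eta$-critical* if there are $p$ and $\xi\in\partial\varphi(p)$ with
$$\|w-p\|\le\eta,\qquad\|\nabla f(w)+\xi\|\le1/10 .$$

**Lemma 3.5.** *There is $R=R(K,T,\eta)$ such that, in both instances, $\psi(0)-\inf\psi\le2\kappa T$ and every $\eta$-critical $w$ satisfies $\|w\|\le2R$ and $|b_T(w)|>17$.*

*Proof.* For a point of $C$, let $e_j^2=K^2\sum_{i\in I_j}(x^i-y^i)^2$. Any two coordinates $x^i$ in block $j$ differ by at most $\sqrt{3/K}\,e_j+3K\zeta$. Hence $|a_j-b_j|\le\sqrt3e_j+3$, and Lemma 3.4(ii) gives
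$$\psi\ge\sum_j\big(\tfrac12e_j^2-\sqrt3e_j-3-\kappa\big)\ge-2\kappa T .$$
Since $\psi(0)=0$, the first claim follows.

Take $R\ge\eta$ and let $w$ be $\eta$-critical, so that $\|w\|\le2R$. Put $w'=w$ in instance (I) and $w'=p$ in instance (II). In both cases there is $\mathbf n\in N_C(p)$ with
$$\|\nabla Q(w)+\nabla G(w')+\mathbf n\|\le3/20.\tag{4}$$
The origin is interior to $C$, so $\mathbf n=\mathbf n_0+\beta p$. Here $\mathbf n_0$ is normal at $p$ to the polyhedron defined by the linear constraints, $\beta\ge0$, and $\beta=0$ unless $\|p\|=R$.

We have $\langle\mathbf n_0,p\rangle\ge0$ and $\langle\nabla Q(w),p\rangle=Q(w)+Q(p)-Q(w-p)$. Testing (4) with $p$ therefore gives
$$\beta R^2+Q(p)\le(1+\kappa\sqrt T)R+K^2\eta^2 .$$
Thus $\beta=O(1/R)$ and $Q(p)=O(R)$, with constants depending only on $K,T,\eta$.

Suppose that $|b_T(w')|\le18$. Take $j$ from Lemma 3.4(iii) at $w'$ and set $d=K^{-1/2}\sum_{i\in I_j}(u_i,u_i)$. Then $\|d\|=\sqrt6$, and $d$ is orthogonal to $\nabla Q(w)$ and to $\mathbf n_0$.

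Since $|b_j(p)|\le18+\eta$ and $Q(p)=O(R)$, all coordinates of $p$ in block $j$ are $O(\sqrt R)$. Hence $|\beta\langle p,d\rangle|=O(R^{-1/2})\le1/10$ for large $R$. Testing (4) with $d$ now gives $2/5\le3\sqrt6/20$, which is false. So $|b_T(w')|>18$, and therefore $|b_T(w)|>17$. ∎

Call an event *negligible* if its probability tends to zero as $n\to\infty$, uniformly over algorithms, with $K,T,\eta$ fixed. If $z\in\mathbb R^n$ is determined by $u_1,\dots,u_k$ and $\|z\|\le A$, then for $i>k$ Markov's inequality gives
$$\mathbb P\big(|\langle u_i,z\rangle|\ge\delta\big)\le\frac{A^2}{\delta^2(n-k)}.\tag{5}$$

**Lemma 3.6.** *Suppose that a deterministic algorithm makes $N_1$ local calls and $N_2$ subproblem calls, where $N_1+2KN_2\le K(T-1)$ in every run. On either instance, the event that its output is $\eta$-critical is negligible.*

*Proof.* **Truncations.** Let $m$ be a middle index or the last index of block $I_j$. Define $(f^m,\varphi^m)$ by deleting the constraints with $i\ge m$ and the terms $\gamma(b_l,a_{l+1})$ with $l\ge j$. This problem depends only on $u_1,\dots,u_m$.

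Call a point *quiet* if the deleted constraints hold strictly and $|b_l|<6$, $|a_{l+1}|<1$ for all $l\ge j$. The quiet points form an open set on which $(f,\varphi)=(f^m,\varphi^m)$. By convexity, a quiet minimizer of $h+\varphi^m$ also minimizes $h+\varphi$.

Call a point *$k$-flat* if $|x^i|,|y^i|<\zeta/2$ for all $i>k$. At such a point, any $a_l$ or $b_l$ that involves only indices above $k$ has absolute value below $1/2$.

**A simulated run.** Keep a pointer, initially $0$. At each call, move it from its current value $k$ to a new value $m$, and answer according to $(f^m,\varphi^m)$:

- for a local call, $m$ is the first middle index above $k$;
- for a subproblem call, $m$ is the last index of the first block that lies entirely above $k$.

The pointer passes one middle index in the first case and at most $2K$ in the second. It therefore never exceeds $3K(T-1)$.

Each query is determined by $u_1,\dots,u_k$. The number of possible pointer sequences does not depend on $n$, so we may apply (5) to each of them separately. We show that every simulated answer is correct outside a negligible event.

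**Local calls.** Let the query be $(z,t)$. If $\|z\|>7R$, the germs of $f$ and $\varphi$ at $z$ do not depend on the $u_i$. Otherwise $z$ is $(m-1)$-flat by (5), hence quiet, and these two germs are correct.

The point $p=\mathrm{prox}_{t\varphi^m}(z)$ lies in $\mathbb B_R$ and is $m$-flat by (5). It remains to control $\langle u_m,p_y\rangle$.

The function $\varphi^m$ is invariant under orthogonal maps of $y$ that fix $u_1,\dots,u_{m-1}$. By uniqueness of $p$, we get $p_y\in\mathrm{span}\{u_1,\dots,u_{m-1},z_y\}$. Let $e$ be the normalized component of $z_y$ orthogonal to $u_1,\dots,u_{m-1}$, or $e=0$ if this component vanishes. Then $|\langle u_m,p_y\rangle|\le R|\langle u_m,e\rangle|<\zeta/2$ by (5).

So $p$ is quiet. By continuity, $\mathrm{prox}_{t\varphi^m}(z')$ is quiet for all $z'$ near $z$. The two proximity operators thus agree near $z$.

**Subproblem calls.** Let $m=3Kj$ and let $p$ minimize $h+\varphi^m$. By (5), $p$ is $m$-flat, so it satisfies all deleted constraints strictly. This settles instance (I).

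In instance (II) we also need $|b_j(p)|<6$. Let $g$ be the term of $G$ that contains $a_j$. Obtain $\varphi'$ from $\varphi^m$ by removing $g$ and the constraints of block $j$.

The minimizer $p'$ of $h+\varphi'$ is determined by the earlier blocks. By (5), it satisfies the constraints of block $j$ and has $|b_j(p')|<1/2$. Since $h+\varphi'$ is $\kappa$-strongly convex, optimality of $p'$ and $p$ gives
$$\tfrac\kappa2\|p-p'\|^2\le(h+\varphi')(p)-(h+\varphi')(p')\le g(p')-g(p)\le\kappa\|p-p'\| .$$
Hence $|b_j(p)|<5/2$, and $p$ is quiet.

**Conclusion.** By induction, the true and simulated runs coincide outside a negligible event. The simulated output is determined by the first $T-1$ blocks. By (5), outside another negligible event, it has norm above $2R$ or satisfies $|b_T|<1/2$. Lemma 3.5 finishes the proof. ∎

We can now prove the main result.

**Theorem 3.7.** *Let $L,\Delta,\lambda,\varepsilon>0$, $\rho\ge0$ and*
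$$\mu:=\min\big\{L,\ \max\{1/\lambda,\ \sqrt{\rho\varepsilon}\}\big\}.$$
*If $\Delta\mu/\varepsilon^2$ exceeds a sufficiently large absolute constant, then*
$$c\,\frac{\Delta\mu}{\varepsilon^2}\le\mathcal N_{\rm cvx}\le c'\,\frac{\Delta\mu}{\varepsilon^2},\qquad\qquad c\,\frac{\Delta\sqrt{L\mu}}{\varepsilon^2}\le\mathcal N_{\rm loc}\le c'\,\frac{\Delta\sqrt{L\mu}}{\varepsilon^2}.$$
*The upper bounds are attained by deterministic algorithms.*

*Proof.* **Upper bounds.** If $\mu=L$, use the proximal gradient method with step size $1/L$. A step $d$ decreases $\psi$ by at least $L\|d\|^2/2$ and ends at a point with a subgradient of norm at most $2L\|d\|$. By Lemma 2.1(ii), $O(\Delta L/\varepsilon^2)$ local calls suffice.

If $\mu<L$, run Algorithm 1 with $x_0=0$, $\mu_0=3\mu$ and $S=\mathrm{sign}(B)$. By Lemma 3.2 no doubling occurs, so there are $O(\Delta\mu/\varepsilon^2)$ iterations. Each uses one subproblem call and $O(1)$ local calls. This bounds $\mathcal N_{\rm cvx}$.

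For $\mathcal N_{\rm loc}$ we use the following result of Lee, Park and Ryu [20]. Let $q$ be the sum of a proper, convex, lsc function and a convex function with $\Lambda$-Lipschitz gradient, and suppose that $q$ has a minimizer. Started at $x$, their method FISTA-G uses $M+1$ gradient and proximal evaluations and returns $p$ and $v\in\partial q(p)$ with
$$\|v\|^2\le c\,\Lambda\,\big(q(x)-\min q\big)/M^2 .$$

Our model has $\Lambda\le L+\mu_0\le4L$. Put $D=-\min q$. Some $M=O(\sqrt{L/\mu})$ gives $\|v\|^2\le\mu_0D/2$. Strong convexity then yields $-q(p)\ge D-\|v\|^2/(2\mu_0)\ge3D/4$, so (3) holds. Each subproblem call can thus be replaced by $O(\sqrt{L/\mu})$ local calls.

**Lower bounds.** Set
$$\omega=\frac{\mu}{10\kappa},\quad r=\frac{10\varepsilon}{\omega},\quad\eta=\frac{\lambda\mu}{100\kappa},\quad K=\Big\lfloor\sqrt{L/\mu}\Big\rfloor,\quad T=\Big\lfloor\frac{\Delta\mu}{2000\kappa^2\varepsilon^2}\Big\rfloor.\tag{6}$$
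Rescale an instance to $\omega r^2f(\cdot/r)$ and $\omega r^2\varphi(\cdot/r)$. The gradient of the smooth part is then Lipschitz with constant at most $\omega(5K^2+2\kappa)\le L$. The initial gap is at most $2\kappa T\omega r^2\le\Delta$.

If $\mu\le1/\lambda$, use instance (II). It is admissible because $\eta\le1/(40\kappa)$, and its $f$ is quadratic. Otherwise $\mu\le\sqrt{\rho\varepsilon}$, and we use instance (I), whose Hessian is Lipschitz with constant $\kappa\omega/r\le\rho$. In both cases the problem belongs to $\mathcal P(L,\rho,\Delta)$.

By Lemma 2.1(i), $\chi_\lambda(w)\le\varepsilon$ implies that $w/r$ is $\eta$-critical for the unscaled instance. The estimate in Lemma 3.6 is uniform over deterministic algorithms, so it can be averaged over a random seed. For large $n$, every algorithm with $N_1+2KN_2\le K(T-1)$ therefore has success probability below $1/2$ on some fixed instance. Hence $\mathcal N_{\rm loc}>K(T-1)$ and $\mathcal N_{\rm cvx}>(T-1)/2$. ∎

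The choice $\lambda=1/L$ and the comment after Lemma 2.1 give the first row of Table 1. This is a barrier of the type in [16], now valid for randomized algorithms that also solve convex subproblems.

### 3.3 Lower Bound at Feasible Points

The output of Algorithm 1 is within $\lambda\varepsilon$ of $\mathrm{dom}\,\varphi$ but need not belong to it. We now show that this cannot be avoided.

A convex subproblem can cross a whole block of instance (I), because $Q$ is convex. In the next instance, the quadratic part is convex only on a hidden subspace.

Let $v_1,v_1',\dots,v_N,v_N'\in\mathbb R^n$ be a uniformly random orthonormal system, independent of the $u_i$. Let $\deg_i\in\{1,2\}$ be the number of neighbors of $i$ in its block, and put
$$s_i:=\Big(u_i,\ \sqrt{5-2\deg_i}\;v_i'+\mathbf 1_{i-1\sim i}\,v_{i-1}+\mathbf 1_{i\sim i+1}\,v_i\Big),\qquad V:=\mathrm{span}\{s_1,\dots,s_N\}.$$
Then $\|s_i\|\le\sqrt5$, and every $w\in V$ equals $\sum_ix^is_i$. Expanding $\|y\|^2$ shows that the indefinite quadratic $Q'(w):=\frac{K^2}2(5\|x\|^2-\|y\|^2)$ satisfies
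$$Q'(w)=\frac{K^2}2\sum_{i\sim i+1}(x^i-x^{i+1})^2\qquad\text{for }w\in V.\tag{7}$$
For new parameters $R\ge\sqrt T$ and $0<\zeta\le1/2$, define
$$\text{(III)}\qquad f=Q'+\widehat G,\quad\varphi=\iota_{C'},\quad C':=E+\mathbb B_\zeta,\quad E:=\mathrm{conv}\big(\mathbb B_\zeta\cup\{\pm Rs_i:1\le i\le N\}\big).$$
We have $C'\subset\mathbb B_{3R}$, and every point of $C'$ is within $2\zeta$ of $V$.

**Lemma 3.8.** *One can choose $R$ and $\zeta$, depending only on $K,T,\eta$, such that $R/\zeta\le(2KT(1+\eta))^c$, $\psi(0)-\inf\psi\le2\kappa T$, and every $\eta$-critical $w\in C'$ satisfies $|b_T(w)|>17$.*

*Proof.* For $w\in V$, let $e_j^2/2$ be the contribution of block $j$ to (7). The coordinates $x^i$ in that block differ by at most $\sqrt{3/K}\,e_j$. Therefore
$$|a_j-b_j|\le\sqrt3e_j,\qquad\|w\|\le\sqrt6\|x\|\le\sum_j(5|b_j|+8e_j).$$
Minimizing over each $e_j$ gives
$$Q'(w)+\sum_j(2|b_j|-a_j)\ge\tfrac15\|w\|-6T\qquad\text{for }w\in V.\tag{8}$$

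On $\mathbb B_{3R}$ we have $\|\nabla^2f\|\le cK^2$ and $\|\nabla f\|\le cK^2R$. Take $\zeta=c'/(K^2R)$ with $c'$ small. Projecting a point of $C'$ onto $V$ then changes $f$ by at most $1$. The gap bound follows from (8) and Lemma 3.4(ii).

Let $w\in C'$ be $\eta$-critical, with associated point $p$, and let $\bar w,\bar p$ be their projections onto $V$. Since $\xi\in N_{C'}(p)$, we have $\langle\nabla f(w),z-p\rangle\ge-\|z-p\|/10$ for all $z\in C'$. By the choice of $\zeta$,
$$\langle\nabla f(\bar w),z-\bar p\rangle\ge-\tfrac1{10}\|z-\bar p\|-\tfrac1{20}\qquad\text{for all }z\in C'.\tag{9}$$

By (7), $\langle\nabla Q'(\bar w),\bar p\rangle\ge Q'(\bar p)-\frac52K^2\eta^2$. Combining this with Lemma 3.4(i)–(ii) and (8) gives
$$\langle\nabla f(\bar w),\bar p\rangle\ge\tfrac15\|\bar p\|-cK^2T(1+\eta)^2 .$$
With $z=0$ in (9), we obtain $\|\bar p\|\le cK^2T(1+\eta)^2$. This bound does not depend on $R$.

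Suppose that $|b_T(\bar w)|\le18$. Take $j$ from Lemma 3.4(iii) and let $d=K^{-1/2}\sum_{i\in I_j}s_i$, so that $\|d\|=\sqrt{18}$. By (7), $\langle\nabla Q'(\bar w),d\rangle=0$, and thus $\langle\nabla f(\bar w),d\rangle\le-1/2$.

Choose $R$ to be a large absolute multiple of $\sqrt NK^2T(1+\eta)^2$. The coefficients of $\bar p+d$ in the basis $(s_i)$ then have $\ell_1$-norm at most $R$, so $\bar p+d\in C'$. Now (9) gives
$$\langle\nabla f(\bar w),d\rangle\ge-\tfrac{\sqrt{18}}{10}-\tfrac1{20}>-\tfrac12,$$
a contradiction. Hence $|b_T(w)|>18-2\zeta\ge17$. ∎

The next lemma shows that a convex subproblem advances along the chain by only a logarithmic number of indices. It is proved in Appendix A.

**Lemma 3.9.** *Let $\ell:=\lceil\log_2(64R^2/\zeta^2)\rceil$ and $k+\ell\le m\le N$. Let $J$ be a proper, convex, lsc function on $\mathbb R^{2n}$ that is bounded below and determined by $(u_i,v_i,v_i')_{i\le k}$. Define*
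$$\mathrm{val}:=\min_{\xi,t}\big\{J(\xi)+t:\ \zeta\|\xi\|\le t,\ \ R|\langle s_i,\xi\rangle|\le t\ \text{ for } i\le m\big\}.$$
*Let $\mathrm{val}^+$ be the minimum under the additional constraints $R|\langle s_i,\xi\rangle|\le t/2$ for $i>m$. Then the event $\{\mathrm{val}^+>\mathrm{val}\}$ is negligible, uniformly in $J$.*

**Theorem 3.10.** *Let $\mu':=\min\{L,\sqrt{\rho\varepsilon}\}$ and $X:=\Delta\sqrt{L\mu'}\,\varepsilon^{-2}$. If $\Delta\mu'/\varepsilon^2$ exceeds a sufficiently large absolute constant, then for every $\lambda>0$,*
$$\mathcal N_{\rm feas}\ge\frac{c\,X}{\log\big(X(1+\lambda\mu')\big)} .$$
*This holds even when $\varphi$ is the indicator function of a compact convex set.*

*Proof.* Scale instance (III) by (6), with $\mu'$ in place of $\mu$. As in Theorem 3.7, the result belongs to $\mathcal P(L,\rho,\Delta)$. Moreover, $KT\ge cX$ and $\ell\le c\log(X(1+\lambda\mu'))$. It suffices to show that a deterministic algorithm with at most $KT/\ell$ calls returns a feasible $\eta$-critical point of the unscaled instance only with negligible probability.

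For a middle index $m$, truncate $f$ as in Lemma 3.6. Define $E^m$ using only $s_1,\dots,s_m$, and let $C^m=E^m+\mathbb B_\zeta$. Then
$$\sigma_{E^m}(\xi)=\max\Big\{\zeta\|\xi\|,\ R\max_{i\le m}|\langle s_i,\xi\rangle|\Big\}.$$
Simulate the algorithm, advancing the pointer from $k$ to $m$ by exactly $\ell$ middle indices at each call. Answer according to $(f^m,\iota_{C^m})$. Again we check the answers outside negligible events.

**Subproblem calls.** Apply Lemma 3.9 to $J(\xi)=h^*(-\xi)+\zeta\|\xi\|$, which is at least $-h(0)$. Since $h$ is finite, Fenchel duality gives $\min_{C^m}h=-\mathrm{val}$ and $\min_{C'}h\ge-\mathrm{val}^+$. Since $\mathrm{val}^+=\mathrm{val}$ and $C^m\subset C'$, the two minima agree. By strict convexity, so do the minimizers.

**Local calls.** The germ of $f$ at the query $z$ is correct by (5), as before. Let $\xi=z-\Pi_{E^m}(z)$. If $\xi=0$, then $z$ is interior to both $C^m$ and $C'$, and the other two germs are correct.

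If $\xi\ne0$, apply Lemma 3.9 to $J=\frac12\|\cdot-z\|^2$. By Moreau's decomposition, the unique minimizer for $\mathrm{val}$ is $(\xi,\sigma_{E^m}(\xi))$. The equality $\mathrm{val}^+=\mathrm{val}$ therefore gives
$$R|\langle s_i,\xi\rangle|<\sigma_{E^m}(\xi)\qquad\text{for all }i>m .$$
These strict inequalities persist when $z$ is perturbed. They imply $\sigma_E(\xi)=\sigma_{E^m}(\xi)$, so $\Pi_E=\Pi_{E^m}$ near $z$. The indicator functions and projections of $C'$ and $C^m$ thus agree near $z$.

**Conclusion.** The true and simulated runs coincide outside a negligible event. The pointer never enters the tail of block $T$. By (5), the event that the output lies in $\mathbb B_{3R}$ and has $|b_T|>17$ is negligible. Lemma 3.8 completes the proof. ∎

**Remark 3.11.** For a closed convex set $C$ and $x\in C$, the criticality measure of [14] is
$$\max\{-\langle\nabla f(x),d\rangle:\ x+d\in C,\ \|d\|\le1\}.$$
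Suppose that it is at most $\varepsilon$. Let $\lambda=1/\varepsilon$ and $d=-F^\lambda_{\rm nat}(x)$. Then $\varepsilon\|d\|^2\le-\langle\nabla f(x),d\rangle\le\varepsilon\max\{1,\|d\|\}$, so $\chi_\lambda(x)\le\varepsilon$.

By Theorem 3.10, reaching this criterion takes $\Omega(\varepsilon^{-7/4}/\log(1/\varepsilon))$ calls. The dimension-free rate $\varepsilon^{-3/2}$ of constrained cubic regularization therefore cannot be obtained with local calls and convex subproblems.

## 4 Conclusion and Future Work

We have determined the oracle complexity of semismooth and proximal Newton methods for problem (1). For the normal map, neither family improves on the proximal gradient method in the worst case. For the natural residual with $\lambda\gg1/L$, both do, but only convex subproblems remove the dependence on $L$ and allow the order $\varepsilon^{-3/2}$. That order in turn requires an output that may be slightly infeasible.

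It would be valuable to know how these bounds change for a fixed regularizer such as the $\ell_1$-norm or the nuclear norm, and in dimensions that are small compared with $1/\varepsilon$. We do not prove an upper bound matching Theorem 3.10, and the practical performance of Algorithm 1 has not been tested.

## Appendix A: Proof of Lemma 3.9

The idea is as follows. If a minimizer reaches index $m$, a rotation of the unrevealed vectors makes it strictly feasible for all the unrevealed constraints. Concentration of measure then shows that the additional constraints rarely raise the optimal value.

Condition on the vectors with index at most $k$. Add one spare random orthonormal vector to each of the two remaining systems, and let $W$ be the resulting pair of frames, with the Frobenius metric. Its law is invariant under right multiplication by a product $\Gamma$ of two orthogonal groups whose sizes do not depend on $n$.

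We use the following concentration inequality [22, Theorem 5.17]. A $1$-Lipschitz function of a Haar-distributed element of $SO(n_1)\times SO(n_2)$ exceeds its mean by $\delta$ with probability at most $\exp(-(\min\{n_1,n_2\}-2)\delta^2/24)$. The pair $W$ is a $1$-Lipschitz image of such an element. Applying the inequality to a distance function and its negative shows that sets $\mathcal A,\mathcal B$ of frames at distance at least $\delta$ satisfy
$$\min\{\mathbb P(\mathcal A),\mathbb P(\mathcal B)\}\le\exp\big(-(n-2N-2)\delta^2/96\big).\tag{10}$$

**Step 1: a bad minimizer reaches index $m$.** Both minima are attained, because $J$ is lsc and bounded below and $t\ge\zeta\|\xi\|$. Let $(\xi,t)$ be the minimizer of least norm for $\mathrm{val}$. It is determined by the vectors with index at most $m$. If $t=0$, then $\xi=0$ and $\mathrm{val}^+=\mathrm{val}$.

Otherwise let $z=R\xi/t$, so that $\|z\|\le A:=R/\zeta$. In this appendix write
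$$x_i=\langle u_i,z_x\rangle,\qquad y_i=\langle v_i,z_y\rangle,\qquad y_i'=\langle v_i',z_y\rangle .$$
Then
$$\langle s_i,z\rangle=x_i+\sqrt{5-2\deg_i}\;y_i'+\mathbf 1_{i-1\sim i}\,y_{i-1}+\mathbf 1_{i\sim i+1}\,y_i .\tag{11}$$

By (5) and its analogue for the second system, outside a negligible event all these coordinates with $i>m$ have absolute value at most $1/20$. If also $|y_m|\le1/4$, then (11) shows that the additional constraints hold. It therefore suffices to prove that
$$\mathcal E:=\{\mathrm{val}^+>\mathrm{val},\ |y_m|>1/4\}$$
is negligible.

**Step 2: a rotation creates slack.** Fix $W\in\mathcal E$ and put $Z_l=\sum_{l<i\le m}(y_i^2+y_i'^2)$. We claim that some $l$ with $k<l<m$ satisfies
$$Z_l>y_l^2+1/32 .$$
Otherwise, $y_l^2\le Z_{l-1}-Z_l$ gives $Z_l-\frac1{32}\le\frac12(Z_{l-1}-\frac1{32})$ for all these $l$. Then $Z_{m-1}\le\frac1{32}+2^{1-\ell}A^2\le\frac1{16}$, contradicting $|y_m|>1/4$.

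Fix $s\in(0,1/2]$, depending only on $N$ and $A$, with $N(2As+s^2)\le1/32$. Modify the coordinates as follows.

- For $k<i\le l$, keep $x_i$ and $y_i$, and change $y_i'$ by at most $s$ so that (11) lies in $[-1+s,1-s]$.
- Set all coordinates with $i>l$ to zero, except $y'_{l+1}$.
- Choose $y_{l+1}'$ so that (11) vanishes for $i=l+1$. This gives $|y'_{l+1}|\le|y_l|$.

Expression (11) now vanishes for every $i>l$. By the choice of $l$ and $s$, the sum of squares of the coordinates has not increased in either frame. We restore both sums using the two spare coordinates. The modified coordinates are then those of the same vector $z$ in a frame $WO$ with $O\in\Gamma$.

In this frame, all normalized constraints for $\mathrm{val}^+$ with $i>k$ hold with slack $s$. Each $\langle s_i,z\rangle$ is $3A$-Lipschitz in the frame, and the remaining constraints do not depend on $W$. With $\delta:=s/(6A)$, we conclude that
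$$\mathrm{val}^+(W')\le\mathrm{val}(W)\qquad\text{whenever }\|W'-WO\|_F\le2\delta.\tag{12}$$

**Step 3: concentration.** Assume $\mathbb P(\mathcal E)>0$, and let $\tau$ be a median of $\mathrm{val}$ conditional on $\mathcal E$. Define
$$\mathcal B=\{W:\mathrm{val}^+(W)>\tau\},\qquad\mathcal A=\{W:\mathrm{dist}(W,\mathcal B)\ge\delta\}.$$
Since $\mathcal B\supset\mathcal E\cap\{\mathrm{val}\ge\tau\}$, we have $\mathbb P(\mathcal B)\ge\mathbb P(\mathcal E)/2$.

If $W\in\mathcal E\cap\{\mathrm{val}\le\tau\}$, then (12) shows that $WO'\in\mathcal A$ for all $O'$ in some ball of radius $\delta$ in $\Gamma$. The Haar measure $\pi_0>0$ of this ball depends only on $\Gamma$ and $\delta$. Invariance and Fubini's theorem give $\mathbb P(\mathcal A)\ge\pi_0\,\mathbb P(\mathcal E)/2$. By (10),
$$\mathbb P(\mathcal E)\le\frac2{\pi_0}\exp\big(-(n-2N-2)\delta^2/96\big).$$
This bound does not depend on $J$ or on the vectors we conditioned on, and it tends to zero as $n\to\infty$. ∎
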